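# Populations of Gibbs Hypotheses and the Role of Agent Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population learning model of Kearns and Seung, a learner sees only the hypotheses of many agents, each trained on $m$ examples of its own. We characterize what can be learned in this way when the agents run the Gibbs algorithm and the target is drawn from their prior. For every class, input distribution and prior, the population can answer non-adaptive statistical queries about $m$ examples. Conversely, it can be simulated by non-adaptive queries about $O(m)$ examples under constant label noise, and about $O(m^2)$ examples without noise. All overheads are polynomial and independent of the class. We deduce general quantitative laws for the effect of $m$, which Kearns and Seung posed as their main open problem, and a combinatorial characterization of the required population size.

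**Keywords:** computational learning theory, population learning, Gibbs algorithm, statistical queries

## 1. Introduction

Suppose that many agents each train on a small private sample, publish a hypothesis, and discard their data. Kearns and Seung (1995) asked when the published hypotheses can be combined into an arbitrarily accurate one. They bounded the number of hypotheses needed by means of *separation functions*, which measure how much the distribution of an agent's hypothesis changes with the target. They then estimated these functions for a few classes, mostly with one or two examples per agent.

Two basic questions remained. What property of a class makes it learnable from a population? And how does the answer depend on the agent sample size $m$? Kearns and Seung expected better-trained agents to make the task easier. They also hoped that some value of $m$, independent of the desired accuracy, would guarantee polynomial separation. Even the first statement is not obvious, since a hypothesis trained on many examples cannot in general be turned into one trained on few. We address both questions for the Gibbs agents that are central to their paper.

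Three lines of earlier research are relevant. The first concerns the model itself. Nakamura, Takeuchi and Abe (1998) gave efficient, distribution-free population learners for several simple classes, with suitably chosen agent algorithms. We fix the agent algorithm and treat all classes.

The second is learning from statistical queries (Kearns, 1998). Blum, Kalai and Wasserman (2003) introduced queries about $k$ examples at once. Feldman and Ghazi (2017) showed that under a known input distribution such a query can be answered by *adaptive* queries about single examples, with overhead $2^{O(k)}$. Adaptivity can help exponentially (Kasiviswanathan et al., 2011; Daniely & Feldman, 2019), and a population learner has none. Statistical queries are known to capture agents that send very few bits (Ben-David & Dichterman, 1998). A Gibbs hypothesis, however, can carry $m$ bits about the target, and the learner has no say in what they describe.

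The third concerns stability. Posterior sampling is differentially private when the likelihood is bounded (Wang, Fienberg, & Smola, 2015), and private algorithms can be made replicable at a roughly quadratic cost in examples (Bun et al., 2023). A quadratic cost also appears in our noise-free bound. With label noise, our method reduces it to a constant factor.

### 1.1. Overview of Results

Section 2 defines the model. Section 3 shows that for *worst-case* targets, giving the agents more examples can raise the population size from linear to exponential. We therefore draw the target from the agents' prior.

Section 4 proves the main result. Let $\beta$ be the label noise rate, and put
$$m^*=\left\lceil\min\{24m^2,\ 6m/\beta\}\right\rceil,$$
with $m^*=24m^2$ when $\beta=0$. Writing $\preceq$ for simulation with polynomial overhead, Theorems 2 and 4 state that
$$\text{non-adaptive $m$-wise queries}\ \preceq\ \text{Gibbs agents with $m$ examples}\ \preceq\ \text{non-adaptive $m^*$-wise queries}.$$
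This holds for each individual class, distribution and prior, and no dimension of the class enters the bounds. Theorem 5 then gives two laws for the agent sample size:

- Increasing the sample size from $m$ to any $M\ge m^*$ increases the population size at most polynomially.
- Changing it from $m$ to any $M$ at all, including $M=1$, costs at most a polynomial and a factor $2^{O(m)}$.

In particular, all constant sample sizes are polynomially equivalent.

Section 5 identifies the quantity that governs them, namely the number of nearly orthogonal differences $f-g$ of well-separated functions in the class. It also shows that a suitable prior makes our upper bounds hold for every target. Section 6 lists open problems.

Our results concern the number of hypotheses and not computation time. The exponents of our polynomials are large, and we have not tried to optimize them.

## 2. The Population Learning Model

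Let $X$ be a finite input space, $D$ a distribution on $X$ with full support, and $\mathcal F$ a class of $\{\pm1\}$-valued functions on $X$. None of our general bounds depends on $|X|$. Let $H$ be the Euclidean space of real functions on $X$ with $\langle u,v\rangle=\mathbf E_{x\sim D}[u(x)v(x)]$. Each $f\in\mathcal F$ is a unit vector of $H$. We write $D[f\Delta g]$ for the probability that $f$ and $g$ disagree, $V$ for variation distance, and $KL$ for Kullback-Leibler divergence in nats.

Fix a noise rate $0\le\beta<1/2$ and let $\theta=1-2\beta$. An *example of $f$* is a pair $(x,y)$, where $x\sim D$ and $y$ is $f(x)$ flipped with probability $\beta$.

Fix a prior $\pi$ on $\mathcal F$. A *Gibbs agent* receives a sample $S$ of $m$ independent examples and outputs a hypothesis drawn from the posterior
$$\pi_S(h)\ \propto\ \pi(h)\prod_{(x,y)\in S}\bigl(1+\theta\,y\,h(x)\bigr).$$
If all these weights vanish, we call $S$ *impossible* and set $\pi_S=\pi$. For $\beta=0$ and uniform $\pi$, the agent picks a uniformly random consistent hypothesis, exactly as in Kearns and Seung (1995). Let $q_f$ be the distribution of its output when the target is $f$.

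A population learner knows $\mathcal F,D,\pi,\beta$ and $m$, and receives independent draws $h_1,\dots,h_\ell$ from $q_f$. The *population size* $\ell_m(\epsilon,\delta)$ is the least $\ell\ge1$ for which some learner outputs $\hat f$ with
$$\Pr\bigl[D[f\Delta\hat f]>\epsilon\bigr]\le\delta,\qquad f\sim\pi.$$
Kearns and Seung require this guarantee for each $f$ separately. We call their quantity the *worst-case* population size.

A *statistic of $k$ examples* is a real- or vector-valued function $\Phi$ of a sample of size $k$. We write $\Phi[f]$ for its mean on examples of $f$. A *$k$-wise query* is such a statistic $\chi$ with values in $[-1,1]$. An *answer of tolerance $\tau$* is any number within $\tau$ of $\chi[f]$. All our queries are non-adaptive: the whole list is fixed before any answer is seen. A $k$-wise query is also a $k'$-wise query for every $k'\ge k$.

Throughout, $C$ denotes an absolute constant whose value may change between statements.

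## 3. An Illustrative Example: More Training Can Hurt

Let $D$ be uniform on $\{0,1\}^d$ and let $\beta=0$. The class $\mathcal F$ contains the parities $p_a(x)=(-1)^{a\cdot x}$ for $a\neq0$. It also contains the *two-point functions*, which equal $-1$ at exactly two inputs. The prior is uniform.

**THEOREM 1.** *For this problem, with $\epsilon=1/5$ and $\delta=1/4$, the worst-case population size is $O(d)$ when $m=1$ and $2^{\Omega(d)}$ when $m=\lfloor d/2\rfloor$.*

**Proof:** Let $m=1$. For $b\ne0$, define the score $s_b(h)=-p_b(x)-p_b(x')$ if $h$ is the two-point function on $\{x,x'\}$, and $s_b(h)=0$ if $h$ is a parity.

A negative example at $x\ne0$ is consistent with $2^d-1$ two-point functions and $2^{d-1}$ parities. So with probability $2/3+O(2^{-d})$, the agent outputs the two-point function on $x$ and a uniformly random other input. After a positive example, each score has mean $O(2^{-d})$.

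The mean of $s_b$ is therefore $1/3+O(2^{-d})$ if the target is $p_b$, and $O(2^{-d})$ for every other target. By Hoeffding's inequality and a union bound, $O(d)$ hypotheses either identify the parity or show that the target is a two-point function. In the second case any two-point function has error at most $4\cdot2^{-d}$.

Now let $m=\lfloor d/2\rfloor$ and let the target be $p_a$. Except with probability $2^{-\Omega(d)}$, the inputs are linearly independent and at least three labels are negative. On this event the consistent functions are exactly $2^{d-m}$ parities. The event contributes at most $2^{m-d}$ to the probability of output $p_a$, and at most $2^{-m}2^{m-d}=2^{-d}$ to that of any other parity.

Hence $q_{p_a}$ is within $2^{-\Omega(d)}$ of the uniform distribution on parities. Distinct parities disagree on half the inputs, so the learner must tell them apart, and this takes $2^{\Omega(d)}$ hypotheses. □

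### 3.1. Remarks on the Example

The poorly trained agents are useful because their mistakes quote their data. This depends on the target being very atypical, since parities have exponentially small prior mass.

When the target is drawn from the prior, it and the hypothesis are two independent draws from the same posterior. The passage from one to the other is then a step of a reversible Markov chain with nonnegative spectrum (Liu, Wong, & Kong, 1994). In the high-low game, for instance, Kearns and Seung computed $\mathbf E[h]=f/2+1/4$. This says that $f-1/2$ is an eigenfunction of the chain with eigenvalue $1/2$, and their algorithm divides by that eigenvalue. Our first step is to do the same in general.

## 4. Development of the General Theory

In this section we discard all functions of prior probability zero.

### 4.1. Answering Queries from Hypotheses

**THEOREM 2.** *For every $m$-wise query $\chi$ and every $\ell$, there is a score $\psi:\mathcal F\to\mathbb R$ such that*
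$$\mathbf E\Bigl(\frac1\ell\sum_{i=1}^\ell\psi(h_i)-\chi[f]\Bigr)^2\le\frac1{2\sqrt\ell}.$$
*Consequently, $\ell\ge n^2/(4\tau^4\delta^2)$ hypotheses answer any $n$ such queries with tolerance $\tau$, except with probability $\delta$.*

**Proof:** We invert the chain by Tikhonov regularization. Let $P$ be the law of an agent's sample when $f\sim\pi$. Define $T:L^2(P)\to L^2(\pi)$ by $(T\chi)(f)=\chi[f]$. By Bayes' rule, its adjoint is $(T^*\psi)(S)=\mathbf E_{h\sim\pi_S}\psi(h)$. Thus $K=TT^*$ satisfies $(K\psi)(f)=\mathbf E_{h\sim q_f}\psi(h)$.

For $\alpha>0$, put
$$\psi=(K+\alpha)^{-1}T\chi=T(T^*T+\alpha)^{-1}\chi .$$
Since $s/(s+\alpha)^2\le1/(4\alpha)$ for $s\ge0$, we have $\|\psi\|^2\le1/(4\alpha)$.

The bias of the estimate is $K\psi-T\chi=-\alpha\psi$. Its variance given $f$ is on average at most $\|\psi\|^2/\ell$, because each $h_i$ has marginal law $\pi$. The mean squared error is thus at most $(\alpha^2+1/\ell)/(4\alpha)$, and we take $\alpha=\ell^{-1/2}$. The last claim follows from Markov's inequality and a union bound. □

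So the agents need not know what will be asked of them. Consider any scheme in which each agent sends one of $s$ possible messages, computed from its $m$ examples. The probability of each message is an $m$-wise query. A Gibbs population can therefore imitate the scheme, with overhead polynomial in $s$ and in the number of agents.

The rest of this section proves the converse.

### 4.2. Close Pairs

A random pair $(f,g)$ is *$(M,\eta)$-close* if it has the same law as $(g,f)$, both marginals are $\pi$, and
$$\mathbf E\,\bigl|\chi[f]-\chi[g]\bigr|\le\eta\quad\text{for every $M$-wise query }\chi .$$
The query must be chosen before the pair is drawn. The functions $f$ and $g$ may well be far apart.

A short list of queries always suffices to produce a function that forms a close pair with the target. The proof is an information-increment argument of the kind used in correlation rounding (Raghavendra & Tan, 2012).

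**LEMMA 1.** *For all $M$ and $\eta>0$ there are $M$-wise queries $\chi_1,\dots,\chi_n$, with $n\le6M/\eta^4$, that have the following property. Draw $f\sim\pi$, then independent bits $B_i\in\{\pm1\}$ with means $\chi_i[f]$, and then $g$ from the posterior of $f$ given these bits. The pair $(f,g)$ is $(M,\eta)$-close.*

**Proof:** For any list of queries, $f$ and $g$ are independent and identically distributed given $B=(B_1,\dots,B_n)$. This gives the symmetry and the marginals.

Start with the empty list. While some $\chi$ has $\mathbf E|\chi[f]-\chi[g]|>\eta$, append it to the list. For such a $\chi$,
$$\mathbf E\,\mathrm{Var}(\chi[f]\mid B)=\tfrac12\,\mathbf E(\chi[f]-\chi[g])^2>\eta^2/2 .$$
Let $B'$ be the new bit, and let $S$ be a fresh sample of $M$ examples of $f$. Given $B$, the covariance of $\chi(S)$ and $B'$ equals $\mathrm{Var}(\chi[f]\mid B)$. This covariance is at most the $L^1$ distance between the conditional law of $(S,B')$ and the product of its marginals. By the inequalities of Pinsker and Jensen, $I(S;B'\mid B)\ge\eta^4/8$.

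Each step thus increases $I(S;B)$ by at least $\eta^4/8$. Since the inputs of $S$ are independent of $f$, we have $I(S;B)\le I(S;f)\le M\ln2$. The process stops within $6M/\eta^4$ steps. □

### 4.3. Mixed Samples

We wish to show that $q_f$ is near $q_g$ for a close pair. A natural plan is to change the agent's examples from $f$ to $g$ one at a time. The difficulty is that closeness speaks only of samples labeled by a single function. A sample labeled partly by $f$ and partly by $g$ might reveal something that neither reveals alone. Our main lemma rules this out.

A *mixed sample* of size $k$ is generated by drawing $(f,g)$, and then drawing examples of $g$ in a fixed set of positions and examples of $f$ in the others. A *pure sample* has examples of $f$ in all positions. The laws of both are averaged over $(f,g)$. Let $\zeta$ be the largest variation distance between a mixed sample and the pure sample of size $m+1$. The same bound then holds for smaller sizes.

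**LEMMA 2.** *Let $(f,g)$ be $(M,\eta)$-close.*

*(a) If $M\ge1$, then $\zeta\le2^m\sqrt\eta$.*

*(b) If $M\ge m^*$, then $\zeta\le8m\,\eta^{1/4}$.*

**Proof of (a):** Let $k=m+1$, and let $u_i\in\{f,g\}$ be the function labeling position $i$. Relative to inputs from $D^k$ with uniformly random labels, the mixed sample has density $\mathbf E\prod_i(1+\theta y_iu_i(x_i))$.

Let primes denote an independent copy of $(f,g)$, and put $\kappa(u,u')=\prod_i(1+\theta^2\langle u_i,u_i'\rangle)$. Writing $f$ for the constant sequence $(f,\dots,f)$, the squared $L^2$ distance between the mixed and pure densities is
$$\mathbf E[\kappa(u,u')-\kappa(f,u')]-\mathbf E[\kappa(u,f')-\kappa(f,f')].$$
In each bracket, change one factor at a time. All factors lie in $[0,2]$, so each change contributes at most $2^{k-1}\theta^2|\langle f-g,h\rangle|$, where $h\in\{f',g'\}$ is independent of $(f,g)$. Closeness, applied to the query $y\,h(x)$, gives $\theta\,\mathbf E|\langle f-g,h\rangle|\le\eta$.

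The squared distance is therefore at most $k2^k\eta\le4^k\eta$. The variation distance is at most half the $L^2$ distance. □

Part (b) removes the exponential factor and is proved in the Technical Appendix. The idea is to replace examples by observations of the target in Gaussian noise. For such observations, mutual information is a concave function of the way the signal is divided between $f$ and $g$. Together with the convexity of the log-partition function, this bounds the divergence between mixed and pure observations by a quantity that involves pure observations only. The detour is needed because this concavity can fail for non-Gaussian channels (Kireeva & Mourrat, 2024).

### 4.4. A General Bound on Separation

**THEOREM 3.** *If $(f,g)$ is $(M,\eta)$-close with $M\ge1$, then*
$$\mathbf E\,V(q_f,q_g)\le3m\,2^{m/4}\eta^{1/8}.$$
*If moreover $M\ge m^*$, then*
$$\mathbf E\,V(q_f,q_g)\le6m^2\eta^{1/16}.$$

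**Proof:** By Lemma 2, it suffices to show that $\mathbf E\,V(q_f,q_g)\le3m\zeta^{1/4}$. We may assume that $b=\zeta^{1/4}$ lies in $(0,1/2]$: larger values make the claim trivial, and $\zeta=0$ follows by using a positive upper bound on $\zeta$ and letting it tend to zero.

Change the agent's $m$ examples from $f$ to $g$ one at a time, and consider one step. Let $(x,y)$ be the example being changed, and let $S$ be the other $m-1$ examples, which form a mixed sample. Let
$$p_S(y\mid x)=\mathbf E_{h\sim\pi_S}\,\frac{1+\theta yh(x)}2$$
be the agent's predictive probability, with $p_S=0$ if $S$ is impossible. Call $(x,y)$ *surprising* if $p_S(y\mid x)<b$. In a pure sample this has probability at most $b$. In a mixed sample it therefore has probability at most $b+\zeta$.

Define $r_{S,h}(x,y)=0$ if $(x,y)$ is surprising, and otherwise
$$r_{S,h}(x,y)=\frac{1+\theta yh(x)}{2p_S(y\mid x)}\in[0,1/b].$$
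When $(x,y)$ is not surprising, the agent outputs $h$ with probability $\pi_S(h)\,r_{S,h}(x,y)$. Let
$$w_{S,h}(x)=\tfrac12\bigl(r_{S,h}(x,1)-r_{S,h}(x,-1)\bigr),$$
so that $|w_{S,h}|\le1/(2b)$. The means of $r_{S,h}$ on an example of $f$ and on an example of $g$ differ by $\theta\langle f-g,w_{S,h}\rangle$. So the expected $L^1$ distance between the output distributions before and after this step is at most
$$2(b+\zeta)+\theta\,\mathbf E\,|\langle f-g,w_{S,h}\rangle|,\tag{1}$$
where $h$ is drawn from $\pi_S$, independently of $(f,g)$ given $S$.

To bound the last term, append two examples to $S$ and consider the statistic
$$4b^2\,\mathbf E_{h\sim\pi_S}\bigl[y\,w_{S,h}(x)\;y'\,w_{S,h}(x')\bigr]\in[-1,1].$$
If the two examples are labeled by $u,u'\in\{f,g\}$, its mean is $4b^2\theta^2\,\mathbf E[\langle u,w_{S,h}\rangle\langle u',w_{S,h}\rangle]$. Each of the four choices of $(u,u')$ gives a mixed sample of size $m+1$, so each mean is within $2\zeta$ of the mean on a pure sample. Adding the four with signs $+,-,-,+$ cancels the pure means and gives
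$$4b^2\theta^2\,\mathbf E\langle f-g,w_{S,h}\rangle^2\le8\zeta .$$
Hence (1) is at most $2b+2\zeta+\sqrt{2\zeta}/b\le6\zeta^{1/4}$. Halving this and summing over the $m$ steps completes the proof. □

### 4.5. Simulating Hypotheses from Queries

**THEOREM 4.** *For every $\ell\ge1$ and $0<\delta<1$, there are $n\le(2m\ell/\delta)^C$ non-adaptive $m^*$-wise queries and a randomized algorithm with the following property. Given any answers of tolerance $\delta/n$, the algorithm outputs $\tilde h_1,\dots,\tilde h_\ell$ such that the law of $(f,\tilde h_1,\dots,\tilde h_\ell)$ is within variation distance $\delta$ of the law of $(f,h_1,\dots,h_\ell)$.*

*The same holds with $n\le(2^m\ell/\delta)^C$ queries about single examples.*

**Proof:** Take the queries of Lemma 1. For the first claim use $M=m^*$ and $\eta=(\delta/(12m^2\ell))^{16}$. For the second use $M=1$ and $\eta=(\delta/(6m2^{m/4}\ell))^8$. In both cases $n$ is as stated, and Theorem 3 gives $\ell\,\mathbf E\,V(q_f,q_g)\le\delta/2$.

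The algorithm clips the answers to $[-1,1]$ and draws independent bits with these means. It draws $g$ from the posterior of Lemma 1 given these bits, choosing arbitrarily if the bits have probability zero. It then outputs $\ell$ independent draws from $q_g$.

Its bits can be coupled with those of Lemma 1 so that all agree except with probability $\delta/2$. With the bits of Lemma 1, replacing $\ell$ draws from $q_f$ by $\ell$ draws from $q_g$ changes the joint law by at most $\ell\,\mathbf E\,V(q_f,q_g)\le\delta/2$. □

Because the joint law with the target is preserved, the theorem applies to any use of the hypotheses, and not only to learning.

### 4.6. The Role of Agent Sample Size

**THEOREM 5.** *Fix any $\mathcal F,D,\pi$ and $\beta$, and let $\ell=\ell_m(\epsilon,\delta)$. Then*
$$\ell_M(\epsilon,3\delta)\le(2m\ell/\delta)^C\qquad\text{for every }M\ge m^*,$$
$$\ell_M(\epsilon,3\delta)\le(2^m\ell/\delta)^C\qquad\text{for every }M\ge1.$$

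**Proof:** In each case, the corresponding queries of Theorem 4 are $M$-wise queries. By Theorem 2, $\lceil n^6/(4\delta^6)\rceil$ agents of sample size $M$ answer them with tolerance $\delta/n$, except with probability $\delta$. Use the answers to simulate $\ell$ agents of sample size $m$, and run the learner for those agents. The three sources of failure add up to $3\delta$. □

The first bound confirms, up to a polynomial, that sufficiently better-trained agents are never less useful. By Theorem 1, its worst-case analogue is false.

The second bound shows that in this setting there is no threshold sample size beyond which the dependence on $\epsilon$ becomes polynomial. If some $m$ that is independent of $\epsilon$ gives a population size polynomial in $1/\epsilon$, then so does $m=1$.

Parities on $d$ bits show that neither the factor $2^{O(m)}$ nor the linear growth of $m^*$ can be avoided. At any fixed noise rate, one agent with $O(d)$ examples finds the target. For a small constant $c$, learning from $cd$-wise queries needs exponentially many queries or exponentially small tolerance (Blum, Kalai, & Wasserman, 2003).

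## 5. Applications of the General Theory

### 5.1. A Dimension That Characterizes Population Size

Let $N(\epsilon)$ be the largest $N$ for which there are pairs $(f_1,g_1),\dots,(f_N,g_N)$ of functions in $\mathcal F$ with
$$D[f_i\Delta g_i]>\epsilon\ \text{ for all }i,\qquad|\langle f_i-g_i,\,f_j-g_j\rangle|\le1/N\ \text{ for all }i\ne j.$$
This is the statistical query dimension of Blum et al. (1994), applied to differences, and the maximal-family argument below is theirs. Differences of concepts also appear in the lower bounds of Edmonds, Nikolov and Pitassi (2022) for agnostic locally private learning.

The Gram matrix of such a family has absolute row sums at most $5$. Hence
$$\sum_{i=1}^N\langle f_i-g_i,\,w\rangle^2\le5\|w\|^2\qquad\text{for all }w\in H.\tag{2}$$

**THEOREM 6.** *For every prior and every $m\ge1$,*
$$\ell_m(\epsilon,\delta)\le\left\lceil\frac{64\,(N(\epsilon)+1)^6}{\theta^4\delta^2}\right\rceil .$$
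*Conversely, for every $\epsilon$ there is a prior such that, for every $m\ge1$,*
$$\ell_m(\epsilon,1/4)\ge\frac{(N(2\epsilon)/5)^{1/16}}{6m\,2^{m/4}} .$$

**Proof:** Let $N=N(\epsilon)$. Keep choosing pairs $(f_i,g_i)$ at distance more than $\epsilon$, subject to their differences having pairwise inner products at most $1/(N+1)$ in absolute value. This stops after at most $N$ pairs. Every pair $(f,g)$ at distance more than $\epsilon$ then satisfies $|\langle f-g,f_i-g_i\rangle|>1/(N+1)$ for some $i$.

Ask the queries $\chi_i(x,y)=y\,(f_i(x)-g_i(x))/2$ with tolerance $\tau=\theta/(4(N+1))$. Functions at distance more than $\epsilon$ differ by more than $2\tau$ on some query. So any $\hat f\in\mathcal F$ that matches all the answers within $\tau$ has error at most $\epsilon$. Theorem 2 now gives the upper bound.

For the lower bound, take a family of $N=N(2\epsilon)\ge1$ pairs. Let $(f,g)$ be a uniformly random pair from the family, in random order, and let $\pi$ be the law of $f$. A query about one example has the form $a(x)+y\,w(x)$ with $|w|\le1$. By (2), the pair is $(1,\sqrt{5/N})$-close.

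No output is within $\epsilon$ of both $f$ and $g$. A learner with $\ell$ hypotheses therefore succeeds with probability at most $\frac12+\frac\ell2\,\mathbf E\,V(q_f,q_g)$. The first bound of Theorem 3 completes the proof. □

Thus, for constant or logarithmic $m$ and a fixed noise rate, a family of classes has polynomial population size under all priors if and only if $N(\epsilon)$ is polynomial.

### 5.2. Worst-Case Targets

**THEOREM 7.** *For every $\mathcal F,D,\beta,m,\epsilon$ and $\delta$, there is a prior under which the worst-case population size is at most $\lceil256\,(N(\epsilon)+1)^6/(\theta^4\delta^2)\rceil$.*

**Proof:** Let $\ell$ be the stated number, and take the $n\le N(\epsilon)$ queries from the proof of Theorem 6. For a prior $\rho$ with full support, let $R(\rho,f)$ be the total mean squared error of the $n$ estimates of Theorem 2 when the target is $f$ and both the agents and the scores use $\rho$. The formula for $\psi$ shows that $R$ is continuous in $\rho$. By Theorem 2, $\sum_f\rho(f)R(\rho,f)\le n/(2\sqrt\ell)$.

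For a distribution $\sigma$ on $\mathcal F$, let $\rho_\sigma$ be the average of $\sigma$ and the uniform distribution. By Kakutani's fixed point theorem, some $\sigma$ is supported on the maximizers of $R(\rho_\sigma,\cdot)$. Since $\sigma\le2\rho_\sigma$,
$$\max_fR(\rho_\sigma,f)=\sum_f\sigma(f)R(\rho_\sigma,f)\le n/\sqrt\ell .$$
By Markov's inequality, for every target all answers have tolerance $\theta/(4(N(\epsilon)+1))$, except with probability $\delta$. □

### 5.3. Margins, Conjunctions and Masked Parities

Suppose that $\mathcal F$ has margin $\gamma$. That is, there are vectors $\phi(x)$ and $w_f$ of norm at most one with $f(x)\,(w_f\cdot\phi(x))\ge\gamma$ for all $f$ and $x$. Such classes are learnable from non-adaptive queries when $D$ is known (Daniely & Feldman, 2019).

If $D[f\Delta g]>\epsilon$, the vector $\mathbf E_x[(f-g)(x)\,\phi(x)]$ has inner product at least $2\gamma\epsilon$ with $w_f$. Applying (2) to each coordinate of $\phi$ gives
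$$N(\epsilon)\le\frac5{4\gamma^2\epsilon^2}.$$
The population size is therefore polynomial in $1/(\gamma\epsilon)$ for every distribution, prior and sample size. This covers conjunctions on $d$ variables, which have margin $\Omega(1/d)$. Kearns and Seung treated monotone conjunctions, in the worst case, for $m=1$ and the uniform prior.

In the other direction, consider the masked parities of Kasiviswanathan et al. (2011). On one half of the domain, $f_{a,\pm}$ spells out the bits of $a\in\{0,1\}^d$. On the other half it equals $\pm p_a$. Two rounds of statistical queries learn this class. However, the $2^d$ differences $f_{a,+}-f_{a,-}$ are orthogonal. By the proof of Theorem 6, uniform Gibbs agents need a population of size $2^{\Omega(d)}$ when $\epsilon<1/4$ and $m\le d/8$.

## 6. Future Research

- **Noise-Free Labels.** We have not determined whether $m^*=O(m)$ suffices when $\beta=0$. The square enters only in Step 3 of the appendix.
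- **Exponents.** The true cost of exchanging one sample size for another is presumably far smaller than our bounds.
- **Computation.** The score in Theorem 2 inverts an operator on $\mathcal F$. It would be useful to know when it can be evaluated efficiently, given the ability to run an agent.
- **Other Agents.** Theorem 2 uses Bayes' rule exactly. We do not know which other natural learning algorithms produce equally informative populations.

## Technical Appendix

We prove Lemma 2(b). We use the following published result.

**LEMMA 3** (Payaró & Palomar, 2009). *Let $\xi$ be a random vector in $\mathbb R^r$ taking finitely many values, and let $z$ be an independent standard Gaussian vector. The mutual information between $\xi$ and $(\sqrt{\gamma_i}\,\xi_i+z_i)_{i\le r}$ is a concave function of $\gamma\in[0,\infty)^r$.*

The reason is that its Hessian has entries $-\frac12\mathbf E[\mathrm{Cov}(\xi_i,\xi_j\mid\text{observation})^2]$, which form a negative semidefinite matrix by the Schur product theorem.

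We also need closeness for unbounded, vector-valued statistics.

**LEMMA 4.** *Let $(f,g)$ be $(M,\eta)$-close. Let $\Phi$ be an $H$-valued statistic of $M$ examples with $\mathbf E\|\Phi\|^2\le1$ on a pure sample. Then $\mathbf E\|\Phi[f]-\Phi[g]\|\le2\sqrt\eta$.*

**Proof:** First let $\chi$ be a real statistic with second moment $\sigma^2$. Clipping $\chi$ to $[-L,L]$ changes it by at most $\chi^2/(4L)$. Hence
$$\mathbf E|\chi[f]-\chi[g]|\le L\eta+\sigma^2/(2L),$$
which equals $\sigma\sqrt{2\eta}$ for the best $L$. Apply this to $\chi=\langle z,\Phi\rangle$, where $z$ is standard Gaussian in $H$, and average over $z$. We have $\mathbf E_z\,\sigma\le1$, and $\mathbf E_z|\langle z,v\rangle|\ge\|v\|/\sqrt2$ for every $v\in H$. □

**Setting up.** Put
$$k=m+1,\qquad\lambda=\min\{k^2,\ k/(2\beta)\},\qquad t=\theta^2\lambda,\qquad c=t/k .$$
Since $k\le2m$, we have $M\ge6\lambda\ge6k$. If $\eta<2^{-M}$, then $2^m\le\eta^{-1/6}$, and part (a) already gives $\zeta\le\eta^{1/3}\le\eta^{1/4}$. So assume that $2^{-M}\le\eta$.

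Fix a mixed sample of size $k$, and let $u_i\in\{f,g\}$ label position $i$. Its Gaussian counterpart is
$$Y_i=\sqrt c\,u_i+z_i,\qquad i=1,\dots,k,$$
where the $z_i$ are independent standard Gaussians in $H$. Let $P_{\rm mix}$ be the law of $(Y_1,\dots,Y_k)$, averaged over $(f,g)$. Let $P_{\rm pure}$ be the same law with every $u_i=f$, and let $Q$ be the law of the noise alone.

For $w\in H$, define
$$Z(w)=\mathbf E_{h\sim\pi}\,e^{\langle w,h\rangle-t/2},\qquad v(f)=\mathbf E_z\,\nabla\log Z\bigl(tf+\sqrt t\,z\bigr).$$
The function $\log Z$ is convex. Its gradient is an average of unit vectors, so it has norm at most one.

**Step 1: Mixed and pure Gaussian observations.** We show that
$$KL(P_{\rm mix}\|P_{\rm pure})\le t\,\mathbf E\|v(f)-v(g)\|.\tag{3}$$

The density of $P_{\rm pure}$ with respect to $Q$ is $Z(W)$, where $W=\sqrt c\sum_iY_i$. If $g$ labels $j$ positions and $s=jc$, then under $P_{\rm mix}$
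$$W=tf+\sqrt t\,z+s(g-f),$$
with $z$ standard Gaussian and independent of $(f,g)$.

For $0\le s\le t$, let $\Gamma(s)$ be the divergence of the law of $(\sqrt{t-s}\,f+z',\ \sqrt s\,g+z'')$ from the law of the independent standard Gaussians $(z',z'')$. The sums of the $Y_i$ over the two groups of positions are sufficient statistics, so $KL(P_{\rm mix}\|Q)=\Gamma(s)$. Therefore
$$KL(P_{\rm mix}\|P_{\rm pure})=\Gamma(s)-\mathbf E\log Z(W).$$

Since $\|f\|=\|g\|=1$, the quantity $\Gamma(s)$ equals $t/2$ minus the mutual information between $(f,g)$ and the observation. By Lemma 3, $\Gamma$ is convex. Also $\Gamma(0)=\Gamma(t)$, because $f$ and $g$ have the same law. Hence
$$\Gamma(s)\le\Gamma(0)=\mathbf E\log Z\bigl(tf+\sqrt t\,z\bigr).$$
On the other hand, the convexity of $\log Z$ gives
$$\mathbf E\log Z(W)\ge\Gamma(0)+s\,\mathbf E\langle v(f),g-f\rangle .$$
Combining these and using the symmetry of the pair,
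$$KL(P_{\rm mix}\|P_{\rm pure})\le s\,\mathbf E\langle v(f),f-g\rangle=\frac s2\,\mathbf E\langle v(f)-v(g),f-g\rangle .$$
Since $s\le t$ and $\|f-g\|\le2$, this proves (3).

**Step 2: Estimating $v$ from examples.** We show that
$$\mathbf E\|v(f)-v(g)\|\le4\sqrt\eta.\tag{4}$$

We use the classical Fock space correspondence between Gaussian and Poisson noise (see Last & Penrose, 2011, for the Poisson side), and verify what we need directly. Let $Y=\sqrt t\,f+z$. Let $U$ be a sample of $f$ whose size is Poisson with mean $\lambda$. For $w\in H$, put
$$e_w(Y)=e^{\mathrm i\langle w,Y\rangle},\qquad J_w(U)=e^{-\|w\|^2/2}\prod_{(x,y)\in U}\Bigl(1+\frac{\mathrm i\,y\,w(x)}{\sqrt\lambda}\Bigr).$$
For a Poisson sample, $\mathbf E\prod_{U}\varphi=\exp(\lambda(\mathbf E\varphi-1))$. Using $y^2=1$ and $\theta\sqrt\lambda=\sqrt t$, we find that for every $f$,
$$\mathbf E\bigl[J_w\overline{J_{w'}}\mid f\bigr]=\exp\Bigl(\mathrm i\sqrt t\,\langle w-w',f\rangle-\tfrac12\|w-w'\|^2\Bigr)=\mathbf E\bigl[e_w\overline{e_{w'}}\mid f\bigr].$$

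Now let $f\sim\pi$. The functions $e_w$ span a dense subspace of the square-integrable functions of $Y$. So the map $e_w\mapsto J_w$ extends to a linear isometry into the square-integrable functions of $U$. Taking $w'=0$ shows that this isometry preserves conditional means given $f$.

Apply it to each coordinate of $\nabla\log Z(\sqrt t\,Y)$ in an orthonormal basis of $H$, and take real parts. This gives an $H$-valued $\Psi(U)$ with
$$\mathbf E[\Psi\mid f]=v(f),\qquad\mathbf E\|\Psi\|^2\le1.$$

Define a statistic of $M$ examples by
$$\Phi(S)=\sum_{r=0}^M\Pr[\,|U|=r\,]\;\Psi(\text{the first $r$ examples of }S).$$
By Jensen's inequality, $\mathbf E\|\Phi\|^2\le1$. By the Cauchy-Schwarz inequality and the Chernoff bound,
$$\mathbf E\|\Phi[f]-v(f)\|\le\Pr[\,|U|>M\,]^{1/2}\le(e\lambda/M)^{M/2}\le2^{-M/2}\le\sqrt\eta .$$
The same holds for $g$, and Lemma 4 now gives (4).

**Step 3: Returning to examples.** Let $\chi$ be any $k$-wise query. Extend $\chi(x_1,\dots,x_k;\,y_1,\dots,y_k)$ to real labels so that it is affine in each $y_i$. Define a function of the Gaussian observations by
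$$\tilde\chi(Y_1,\dots,Y_k)=\mathbf E_{x\sim D^k}\ \chi\Bigl(x;\ \frac{\theta Y_1(x_1)}{\sqrt c},\dots,\frac{\theta Y_k(x_k)}{\sqrt c}\Bigr).$$
We claim that for any fixed $u_1,\dots,u_k\in\mathcal F$, the mean of $\tilde\chi$ equals the mean of $\chi$ on examples labeled by the $u_i$, and the second moment of $\tilde\chi$ is at most $e$.

Expand $\chi$ around the mean labels:
$$\chi(x;y)=\sum_{A\subseteq[k]}b_A(x)\prod_{i\in A}\bigl(y_i-\theta u_i(x_i)\bigr).\tag{5}$$
Each $b_A(x)$ is a mixed partial derivative, at a point of $[-1,1]^k$, of a multi-affine function bounded by one on that cube. Hence $|b_A|\le1$. Let $\bar b_A\in H^{\otimes A}$ be the average of $b_A$ over the inputs outside $A$. Substituting in (5) gives
$$\tilde\chi=\sum_A(\theta/\sqrt c)^{|A|}\,\Bigl\langle\bar b_A,\ \bigotimes_{i\in A}z_i\Bigr\rangle .$$
The mean of this is $\bar b_\emptyset$, which by (5) is also the mean of $\chi$. The terms are orthogonal and $\theta^2/c=k/\lambda$, so
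$$\mathbf E\,\tilde\chi^2=\sum_A(k/\lambda)^{|A|}\,\|\bar b_A\|^2 .$$

If $\lambda=k^2$, this is at most $(1+1/k)^k\le e$.

If $\lambda=k/(2\beta)$, then $k/\lambda=2\beta\le1-\theta^2$. Given the inputs, the factors in (5) are independent, with mean zero and variance $1-\theta^2$. Therefore
$$\mathbf E\,\tilde\chi^2\le\sum_A(1-\theta^2)^{|A|}\,\mathbf E_x\,b_A(x)^2=\mathbf E\,\chi^2\le1 .$$
This proves the claim.

Let $p$ and $p'$ be the densities of $P_{\rm mix}$ and $P_{\rm pure}$. By the claim, the means of $\chi$ on the mixed and pure samples differ by
$$\Bigl|\int\tilde\chi\,(p-p')\Bigr|\le\bigl\|\sqrt p-\sqrt{p'}\bigr\|_2\ \bigl\|\tilde\chi\,(\sqrt p+\sqrt{p'})\bigr\|_2\le2\sqrt{e\,KL(P_{\rm mix}\|P_{\rm pure})}.$$
The variation distance between the two samples is half the supremum of this over $\chi$. By (3), (4) and $t\le k^2$,
$$\zeta\le\sqrt{4et\sqrt\eta}\le4k\,\eta^{1/4}\le8m\,\eta^{1/4}.\qquad\square$$
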